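# Optimal Refueling Policies from a Lower Envelope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Lin's reduction of optimal refueling to shortest paths, for networks with nonnegative fuel consumption and nonnegative unit prices. Each stop can supply an interval of the trip one tank long. The cheapest available supplier changes only where such an interval begins or ends, and these points correspond to an empty or a full tank. This yields the reduction without exchanging purchases and without assuming that an optimum exists or that prices are distinct. Lin's all-pairs bounds for $n$ vertices follow: $O(n^3)$ time, or $O(n^3\log k)$ time with at most $k\ge2$ stops.

## 1 Introduction

A refueling policy tells a vehicle with a bounded tank which path to drive and how much fuel to buy along it. Since prices vary, the cheapest policy may make detours and revisit vertices. Lin, Gertsch and Russell [6] treat a fixed path, and Khuller, Malekian and Mestre [4] give polynomial algorithms for general networks. Lin [5] reduces the problem to shortest paths on the $2n$ states in which the tank is empty or full. This solves the all-pairs problem in $O(n^3)$ time, or in $O(n^3\log k)$ time with at most $k$ stops.

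The earlier proofs rest on an exchange argument that shifts purchases between consecutive stops. Lin combines it with an induction on the number of stops and an analysis of four transition types. Papadopoulos and Christofides [7] apply it to an optimal route with the fewest vertices. The simplest proof we know is that of Dorfman, Kaplan, Tarjan, Thorup and Zwick [3, Section 3]. They break ties so that prices are distinct, take an optimal plan, and perform one exchange for rising prices and another for falling prices. They then cut the plan at empty and full states and price the pieces by a single formula. Their proof also allows negative consumption, which lies outside Lin's model and ours.

In this paper we read the path of empty and full states directly off the stops of an *arbitrary* policy (Lemma 2). Draw each stop as a horizontal segment, one tank long, at the height of its price. The pieces of the lower envelope are the edges of the path, and its breakpoints are the states. No optimal policy is chosen or perturbed, and there is no induction or case distinction on prices. The same argument covers the stop bound and arbitrary initial and final fuel levels, so no auxiliary vertices are needed. Section 4 derives Lin's running times and the reduction to his particular graph. The stop-bounded statement for that graph needs positive consumption on every link, but the running times do not.

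The state space is Lin's, and formula (2) and the easy Lemma 1 come from [3]. On a fixed path, pricing each unit of fuel separately is a folklore idea. It also appears in energy storage as the one-shot decomposition of Chau, Zhang and Chen [1]. Our contribution is the observation that the breakpoints of this pricing prove the network reduction.

## 2 The Refueling Problems

**Definition 1. (Instances).** An instance consists of a directed graph $G=(V,A)$ on $n$ vertices, a consumption $X(u,v)\ge0$ for each link, a unit price $P(v)\in[0,\infty]$ for each vertex, and a tank capacity $U>0$. An infinite price means that there is no station, and we set $0\cdot\infty=0$. We write $d(u,v)$ for the shortest distance under $X$. A *state* is a pair $(v,l)$ with $v\in V$ and $0\le l\le U$. It is *empty* if $l=0$ and *full* if $l=U$. Let $S=V\times\{0,U\}$.

**Definition 2. (Policies).** A *policy* from $(s,a)$ to $(t,b)$ consists of a path $s=v_0,\dots,v_m=t$, possibly with repeated vertices, and purchases $f_0,\dots,f_m\ge0$, positive only at stations. Let $x_i$ be the consumption along $v_0,\dots,v_i$, and let $y_i=a+\sum_{j<i}f_j$. The vehicle enters $v_i$ holding $y_i-x_i$ and leaves holding $y_{i+1}-x_i$, so we require

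$$x_i\le y_i\le y_{i+1}\le x_i+U\quad(0\le i\le m),\qquad y_{m+1}\ge x_m+b.\tag{1}$$

A *stop* is an index $i$ with $f_i>0$. The *cost* of the policy is $\sum_i f_iP(v_i)$. We seek a cheapest policy with at most $k$ stops, where $k\in\{1,2,\dots,\infty\}$. A minimum over an empty set is $\infty$.

**Remark.** Lin also has a lower fuel limit $L$. Subtracting $L$ from every level gives the model above, and his $[L,L]$ policies become policies between empty states. We allow real data and count arithmetic operations. When the consumptions, capacity and end levels are integers, the policies we construct buy integer amounts, as required in [5].

## 3 Combinatorial Structure of Refueling Policies

We first price a trip with a single stop, and then pass between policies and sequences of such trips.

**Definition 3. (Transitions).** A *transition* is an ordered pair of states $\sigma=(u,l)$ and $\tau=(v,l')$. A vertex $z$ is a *medium vertex* for it if $d(u,z)\le l$ and $d(z,v)\le U-l'$. For such $z$, put

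$$w_z(\sigma,\tau)=P(z)\cdot\max\{0,\ d(u,z)+d(z,v)+l'-l\}.\tag{2}$$

The *weight* $w(\sigma,\tau)$ is the minimum of (2) over all medium vertices. A *transition sequence* of length $r\ge1$ is a sequence of states $\sigma_0,\dots,\sigma_r$ with $\sigma_1,\dots,\sigma_{r-1}\in S$. Its weight is $\sum_{q=1}^r w(\sigma_{q-1},\sigma_q)$.

**Lemma 1. (From sequences to policies).** A transition sequence of length $r$ and finite weight $c$ gives a policy between the same end states with at most $r$ stops and cost at most $c$.

*Proof.* Carry out the transitions in order. For a transition from $(u,l)$ to $(v,l')$, the vehicle starts at $u$ holding at least $l$. It drives by a shortest path to a best medium vertex $z$, arriving with at least $l-d(u,z)\ge0$. If it holds less than $d(z,v)+l'$, it fills to that level, which is at most $U$. This costs at most (2). It then drives by a shortest path to $v$, arriving with at least $l'$. ∎

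**Lemma 2. (From policies to sequences).** Let $k\ge1$. A policy from $(s,a)$ to $(t,b)$ with at most $k$ stops and cost $c$ gives a transition sequence between these states of length at most $k$ and weight at most $c$.

*Proof.* Let $J=[a,\,x_m+b)$. If $J$ is empty, the single transition from $(s,a)$ to $(t,b)$ has weight $0$, with medium vertex $s$. So assume that $J$ is nonempty.

Give each stop $i$ the *window* $W_i=[x_i,\,x_i+U)$. By (1), the disjoint intervals $[y_i,y_{i+1})$ belonging to the stops cover $J$. The interval of stop $i$ has length $f_i$ and lies in $W_i$.

Rank the stops by price, ordering ties in any fixed way. Assign each point of $J$ to the best-ranked stop whose window contains it. This splits $J$ into finitely many *blocks*, the maximal half-open intervals with a single owner. Charge each block its length times its owner's price. A point of $J\cap[y_i,y_{i+1})$ is charged at a rate of at most $P(v_i)$, so the charges total at most $c$.

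Suppose that the owner changes from $i$ to $j$ at a point $p$. Then $p$ is not interior to both windows, since otherwise the worse-ranked of the two stops could own no point near $p$. So $W_i$ ends at $p$ or $W_j$ begins there:

$$x_i+U=p<x_j+U\qquad\text{or}\qquad x_i<p=x_j.$$

Mark $p$ with $(v_i,U)$ if the first alternative holds, and with $(v_j,0)$ otherwise. Either way $x_i<x_j$, so $i<j$. The owners therefore increase from left to right, and there are at most $k$ blocks. Mark the two ends of $J$ with $(v_0,a)$ and $(v_m,b)$. Read in order, the marks form a transition sequence with one transition per block.

Every mark $(v_h,l)$ sits at the point $x_h+l$. Hence a block with owner $i$, left mark $(v_h,l)$ and right mark $(v_j,l')$ is the interval $[x_h+l,\,x_j+l')$, and $h\le i\le j$. Since the block lies in $W_i$,

$$d(v_h,v_i)\le x_i-x_h\le l,\qquad d(v_i,v_j)\le x_j-x_i\le U-l'.$$

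Thus $v_i$ is a medium vertex, and $d(v_h,v_i)+d(v_i,v_j)+l'-l$ is at most $x_j-x_h+l'-l$, the length of the block. So (2) with $z=v_i$ is at most the block's charge. Summing over the blocks proves the lemma. ∎

**Remark.** For an example, let $U=10$ and $a=b=0$. Take stops at $x_0,\dots,x_3=0,4,8,16$ with prices $3,1,2,4$, and put the destination at $x_4=23$. The windows are drawn below, with the blocks shown by `#`.

```
price 4, W_3                  --#####---
price 3, W_0  ####------
price 2, W_2          ------####
price 1, W_1      ##########
              0   4         14  18   23
```

The marks at $0,4,14,18,23$ are $(v_0,0),(v_1,0),(v_1,U),(v_2,U),(v_4,0)$.

## 4 Solving the Refueling Problems

**Definition 4. (The transition graph).** Let $H$ be the complete directed graph on the $2n$ states of $S$, with weights $w$. Let $M$ be its weight matrix. By (2), $M$ is nonnegative and has zero diagonal.

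**Theorem 1. (Reduction to shortest paths).** Let $\sigma,\tau$ be any states and let $k\in\{1,2,\dots,\infty\}$. The least cost of a policy from $\sigma$ to $\tau$ with at most $k$ stops equals the least weight of a transition sequence from $\sigma$ to $\tau$ of length at most $k$. When finite, both are attained, and Lemma 1 turns any lightest sequence into an optimal policy. For $\sigma,\tau\in S$, this value is the least weight of a path from $\sigma$ to $\tau$ in $H$ with at most $k$ edges.

*Proof.* Lemmas 1 and 2 give the two inequalities. Weights are nonnegative, so it suffices to consider sequences with distinct interior states. There are finitely many of these. ∎

The algorithms report a policy as a list of $O(n)$ vertices with the amounts bought there. Consecutive vertices are joined by stored shortest paths of $G$.

**Corollary 1. (All pairs of empty states).** Algorithm 1 finds optimal policies between all pairs of empty states in $O(n^3)$ time if $k\in\{1,\infty\}$, and in $O(n^3\log k)$ time otherwise.

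*Proof.* Correctness is Theorem 1. Sequences with distinct interior states have length at most $2n+1$, so a bound $k>2n$ can be dropped. Step 1 takes $O(n^3)$ time, as each of the $4n^2$ weights takes $O(n)$. Step 2 uses one Floyd–Warshall computation or $O(\log k)$ min-plus products, each taking $O(n^3)$ time [2]. Step 3 takes $O(n)$ time per pair. ∎

**Algorithm 1.** All-pairs optimal policies.

**Input:** an instance and a bound $k$, replaced by $\infty$ if $k>2n$.

**Output:** an optimal policy with at most $k$ stops from $(s,0)$ to $(t,0)$, for every pair that has one.

**Steps:**

1. Compute $d$ by the Floyd–Warshall algorithm. Compute $M$ and the best medium vertices from (2).
2. If $k=\infty$, compute the distance matrix $D$ of $H$. If $2\le k<\infty$, compute the min-plus power $D=M^{k-2}$ by repeated squaring, where $M^0$ is the min-plus identity, and then compute $M^k=DM^2$. If $k=1$, use $M$. Store the minimizing indices throughout.
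3. Recover a lightest sequence for each pair with a finite value, and apply Lemma 1.

**Corollary 2. (Other fuel levels).** Given the tables of Algorithm 1 for a bound $k$, an optimal policy with at most $k$ stops between any two states can be found in $O(n^2)$ time. If each vertex has a prescribed initial level and a prescribed final level, such policies for all pairs of vertices can be found in $O(n^3)$ time.

*Proof.* By Theorem 1, the optimum from $\sigma$ to $\tau$ is $w(\sigma,\tau)$ if $k=1$. Otherwise it is

$$\min\Big\{w(\sigma,\tau),\ \min_{\alpha,\beta\in S}\big(w(\sigma,\alpha)+D(\alpha,\beta)+w(\beta,\tau)\big)\Big\}.$$

One pair requires $O(n)$ values of $w$ and a minimum of $O(n^2)$ terms. All pairs require $O(n^2)$ values of $w$ and two min-plus products. Each value of $w$ takes $O(n)$ time, and policies are recovered as before. ∎

This completes the reduction and the time bounds. Lin states his reduction [5, Theorem 5] for a graph on $S$ with a restricted set of edges. The algorithms above do not need that form, but the same marks yield it.

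**Definition 5. (Lin's graph).** The graph $G^{LU}$ on $S$ has the following edges.

| Type | Edge | Condition | Weight |
|---|---|---|---|
| LU | $(u,0)\to(u,U)$ | none | $U\,P(u)$ |
| LL | $(u,0)\to(v,0)$ | $d(u,v)\le U$ | $d(u,v)P(u)$ |
| UU | $(u,U)\to(v,U)$ | $d(u,v)\le U$ | $d(u,v)P(v)$ |
| UL | $(u,U)\to(v,0)$ | $d(u,v)>U$ and a medium vertex exists | $w((u,U),(v,0))$ |

The UU weight follows [5, Corollary 1]. It is misprinted in [5, Definition 12] with the price of the first vertex.

**Corollary 3. (Reduction to Lin's graph).** The least cost of a policy from $(s,0)$ to $(t,0)$ equals the distance between these states in $G^{LU}$. If every link has positive consumption, the least cost with at most $k\ge1$ stops equals the least weight of such a path with at most $k$ edges.

*Proof.* Each weight in the table is $w_z$ for some medium vertex $z$, so Lemma 1 turns paths into policies.

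Conversely, apply the construction of Lemma 2 to a policy with $a=b=0$. If $J$ is empty, an LL edge of weight $0$ suffices. Otherwise the first owner $i$ has $x_i=0$, which forces $i=0$ when consumption is positive. If $i\ne0$, begin with the LL edge $(s,0)\to(v_i,0)$ of weight $0$ and use $(v_i,0)$ as the first mark.

Now a block owned by a stop at $z$ has as its left mark either $(z,0)$ or a full state. Its right mark is either $(z,U)$ or an empty state. These are the four types in the table, with weight at most $w_z$, except that a transition $(u,U)\to(v,0)$ may have $d(u,v)\le U$. Temporarily admit all such transitions as *free* edges of weight $0$.

A free edge $(u,U)\to(v,0)$ on our path follows an LU or a UU edge, and we merge the two.

- After an LU edge, use the LL edge $(u,0)\to(v,0)$. Its weight is $d(u,v)P(u)\le U\,P(u)$.
- After a UU edge from $(u',U)$, use the free or UL edge $(u',U)\to(v,0)$. Here $u$ is a medium vertex and $d(u,v)\le U$, so its weight is at most $d(u',u)P(u)$.

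Each merge removes an edge without adding weight, so we end with the required path in $G^{LU}$. ∎

**Remark.** By Corollary 3, a policy represented by a path of $G^{LU}$ whose weight equals its cost is optimal if and only if that path is shortest, and every feasible pair has an optimal policy of this form. With positive consumption the same holds under a stop bound. This is the equivalence in [5, Theorem 5], and both qualifications are necessary. Consider a network $s\to z\to t$ with $U=3$.

- With consumptions $1,2$ and all prices $1$, it is optimal to buy two units at $s$ and one at $z$. This policy neither leaves $s$ full nor reaches $z$ empty. So not every optimal policy passes through an empty or full state between consecutive stops.
- With consumptions $0,1$ and prices $P(s)=2$, $P(z)=1$, one stop achieves cost $1$. The only one-edge path from $(s,0)$ to $(t,0)$ in $G^{LU}$ has weight $2$.

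Theorem 1 and Corollaries 1 and 2 apply to both instances unchanged.
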